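# Beam-On Time of Proportional Dose Delivery with Unconstrained Multileaf Collimators

Claude

*Autonomous unpublished manuscript*

In this article, we ask how much beam-on time a multileaf collimator needs if, at every moment, the dose delivered so far must be nearly proportional to the prescribed integer intensity matrix. We consider an unconstrained collimator, ignore setup times, and assume that beam-on time comes in indivisible units. Let $N$ be the smaller of the number of columns and the largest entry of the matrix. We show that, for every fixed tolerance $E>1/2$ that is not a multiple of $1/2$, proportional delivery raises the minimum beam-on time by a worst-case factor of $\Theta(N^{1/\lfloor 2E\rfloor})$. The exponent is thus a step function of the tolerance. If the beam-on time may be $C\ge 1$ times the minimum, the best tolerance that can be guaranteed is $\Theta(1+\log N/\log 2C)$. The upper bounds are constructive. The lower bound extends Schmidt's theorem on irregularities of distribution to points that may be moved: for fixed $E\ge 1/2$, growing a point set in the unit interval to size $N$ while keeping its discrepancy at most $E$ takes $\Theta(N^{1+1/\lfloor 2E\rfloor})$ insertions and moves.

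**Keywords:** network flows; multileaf collimators; beam-on time; discrepancy; scheduling; radiation therapy

## 1. INTRODUCTION

In radiation therapy, the dose to be delivered from one direction is prescribed by a nonzero $m\times n$ matrix $\mathbf M$ of nonnegative integers, called the *intensity matrix*. Its cells are called *bixels*. A *multileaf collimator* produces this matrix from a uniform beam by exposing one interval of bixels in each row at a time. A setting of the collimator is described by a *shape matrix*, that is, a 0-1 matrix in which the 1's of each row, if any, are consecutive. The total time for which the settings are exposed is the *beam-on time*.

Ahuja and Hamacher [1] minimized the beam-on time by solving one minimum cost flow problem per row. With $\mathbf M_{i0}=0$, the optimal value is

$$z^*=\max_i\sum_{j=1}^n\max\{0,\mathbf M_{ij}-\mathbf M_{i,j-1}\}. \tag{1}$$

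Their algorithm always joins the leftmost remaining supply to the leftmost remaining demand, and so it produces the left-to-right sweep of Bortfeld et al. [6]. The sweep gives the right dose at the end, but a very uneven dose along the way. For the row $(1,2,3,4)$, for example, it uses the first of the following two orders:

$$\begin{aligned}&(1,1,1,1),\ (0,1,1,1),\ (0,0,1,1),\ (0,0,0,1);\\ &(0,1,1,1),\ (0,0,0,1),\ (1,1,1,1),\ (0,0,1,1).\end{aligned} \tag{2}$$

Halfway through the first order, bixel 2 has received its whole dose. In the second order, no bixel is ever more than $1/2$ away from its proportional share. An order of the second kind leaves nearly a scaled copy of the prescription whenever the delivery is interrupted. If setup times are negligible, as they are assumed to be in [1], then the order of the shapes costs nothing. It is therefore natural to ask how evenly a matrix can be delivered, and whether additional beam-on time helps.

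We assume that a setting can be held only for a whole number of time units. (Without a smallest unit, one could simply cycle through the shapes arbitrarily fast.) A *schedule* of *length* $K$ is a sequence $S_1,\dots,S_K$ of shape matrices with sum $\mathbf M$, each exposed for one *step*. Repetitions and zero matrices are allowed. Given a tolerance $E$, the *proportional delivery problem* is to

$$\text{minimize } K \tag{3a}$$

subject to

$$\Big\|\sum_{k=1}^t S_k-\frac tK\,\mathbf M\Big\|_\infty\le E\quad\text{for all } t=0,1,\dots,K, \tag{3b}$$

$$S_1,\dots,S_K\text{ is a schedule for }\mathbf M. \tag{3c}$$

Here $\|\cdot\|_\infty$ denotes the largest absolute value of an entry. We call the least $E$ for which (3b) holds the *deviation* of the schedule. The two orders in (2) have deviations $1$ and $1/2$. For the *wedge* $(1,2,\dots,N)$ with $N$ even, the sweep has deviation $N/4$.

Most work on secondary objectives for this model concerns the number of shapes (Baatar et al. [3], Biedl et al. [5]) or the leaf travel between shapes (Lust and Teghem [10]). We are not aware of earlier work on (3). The closest results belong to discrepancy theory. A schedule of minimum length for the wedge uses each interval $\{j,\dots,N\}$ once, so it amounts to a sequence of $N$ points on a line. Schmidt [11] proved that every sequence of $N$ points in the unit interval has an initial segment with discrepancy $\Omega(\log N)$, and van der Corput sequences attain this order (see Faure [7]). Larcher [9] discusses the constants. In a longer schedule, intervals may end as well as begin inside the row. This corresponds to points that may be deleted or moved, and Schmidt's theorem no longer applies. Revising earlier decisions has been studied in other discrepancy problems: Gupta et al. [8] change the signs of vectors, and Smirnov and Vershynin [12] move points of a single random sample.

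Let $H$ be the largest entry of $\mathbf M$, and let $N=\min\{n,H\}$. We prove that the minimum beam-on time is always compatible with deviation at most $\log_2N+4$. More generally, the best deviation that can be guaranteed within beam-on time $Cz^*$ is $\Theta(1+\log N/\log 2C)$, uniformly in $C\ge1$. Our main result concerns a fixed tolerance $E>1/2$ such that $2E$ is not an integer. In this case, the worst ratio of the optimum of (3) to $z^*$ is

$$\Theta\big(N^{1/\lfloor 2E\rfloor}\big).$$

Tolerances $0.51$ and $0.99$ thus both cost a factor of order $N$, whereas $1.01$ and $1.49$ both cost a factor of order $\sqrt N$. None of the bounds depends on the number of rows. The lower bounds hold for a single row, and they remain true if $t/K$ in (3b) is replaced by arbitrary factors $\lambda_t$. All our schedules can be constructed in time polynomial in $m$, $n$, and their length.

## 2. SCHEDULES WITH MINIMUM BEAM-ON TIME

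Schedules of the same length for the individual rows can be stacked, and the deviation of the result is the largest of their deviations. In Sections 2–4, we therefore fix $K$ and consider one row $b=(b_1,\dots,b_n)$. The symbols $H$, $N$, and $z^*$ still refer to the whole matrix. Put $b_0=b_{n+1}=0$ and

$$L_j=\sum_{l\le j}\max\{0,b_l-b_{l-1}\},\qquad R_j=\sum_{l\le j}\max\{0,b_{l-1}-b_l\}.$$

These are the cumulative supply and demand in the network of [1]. Both sequences are nondecreasing, $b_j=L_j-R_j$, and by (1),

$$H\le z^*,\qquad \sum_{j=1}^{n+1}|b_j-b_{j-1}|\le 2z^*. \tag{4}$$

We need two standard tools. The first is a form of the chairman assignment theorem (Tijdeman [14]) that allows idle time. Its proof uses time windows, as in Steiner and Yeomans [13].

**Lemma 1.** *Let $x_1,\dots,x_p$ be positive integers, let $0<\gamma\le1$, and let $K\ge\gamma^{-1}\sum_a x_a$ be an integer. There are disjoint sets $T_a\subseteq\{1,\dots,K\}$ with $|T_a|=x_a$ such that*

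$$\Big|\,|T_a\cap\{1,\dots,t\}|-\frac{tx_a}K\Big|\le\frac{1+\gamma}2\quad\text{for all $a$ and all } 0\le t\le K.$$

**Proof.** For $1\le k\le x_a$, create a node $(a,k)$ with supply 1 and give it the open interval

$$\Big(\big(k-\tfrac{1+\gamma}2\big)\tfrac K{x_a},\ \big(k-\tfrac{1-\gamma}2\big)\tfrac K{x_a}\Big)\subseteq[0,K]$$

as its window. Join it to every step $s$ for which $(s-1,s)$ meets the window, and join each step to a sink by an arc of capacity 1. Spread each supply uniformly over its window. The windows belonging to the same $a$ are disjoint, so each step receives at most $\sum_a x_a/(\gamma K)\le1$. This flow is feasible, and hence an integer feasible flow exists [2]. Let $T_a$ consist of the steps that it assigns to the nodes $(a,k)$.

Let $y=|T_a\cap\{1,\dots,t\}|$. If $y>0$, some node $(a,k)$ with $k\ge y$ is assigned a step $s\le t$. Its window begins before $t$, and so $y<tx_a/K+(1+\gamma)/2$. If $y<x_a$, some node $(a,k)$ with $k\le y+1$ is assigned a step $s>t$. Its window ends after $t$, and so $y>tx_a/K-(1+\gamma)/2$. The first inequality is trivial for $y=0$, and the second is trivial for $y=x_a$. ∎

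Suppose that $b=\sum_a c^a$, where the row $c^a$ has a schedule of length $x_a$ and deviation at most $\varepsilon_a$. We call these schedules *jobs*, and we discard jobs of length 0. Execute job $a$, in its own order, at the steps of $T_a$, and close the leaves at all unused steps. Because $c^a_j\le x_a$, Lemma 1 gives the following property.

**Property 1.** *If $0<\gamma\le 1$ and $K\ge\gamma^{-1}\sum_a x_a$, then $b$ has a schedule of length $K$ in which the dose of bixel $j$ after $t$ steps differs from $tb_j/K$ by at most*

$$\sum_{a:\ c^a_j>0}\Big(\varepsilon_a+\frac{1+\gamma}2\Big).$$

A job that opens the same interval at all of its steps will be called *simple*. It has deviation 0.

The second tool is the interpolation argument used in the analysis of van der Corput sequences [7].

**Lemma 2.** *Consider an ordered rooted tree of height at most $h$. Give each leaf a weight $w>0$ and a real value $y$, and extend both additively to nodes and sets of nodes. Suppose that $|y(U)-y(v)w(U)/w(v)|\le\varepsilon$ whenever $U$ is an initial segment of the children of a node $v$. Then every initial or final segment $U$ of the leaves satisfies*

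$$\Big|y(U)-y(\mathrm{root})\frac{w(U)}{w(\mathrm{root})}\Big|\le h\varepsilon.$$

**Proof.** We use induction on $h$; the case $h=0$ is clear. Let $U_a$ be the set of the first $a$ children of the root. An initial segment $U$ consists of the leaves below some $U_a$, together with an initial segment of the leaves below child $a+1$. Let the latter carry the fraction $\theta$ of the weight of that child. Then $w(U)=(1-\theta)w(U_a)+\theta w(U_{a+1})$. By induction, $y(U)$ is within $(h-1)\varepsilon$ of $(1-\theta)y(U_a)+\theta y(U_{a+1})$. Applying the hypothesis to $U_a$ and $U_{a+1}$ gives the bound. Final segments follow by taking complements. ∎

We now reorder the sweep. The algorithm of [1] matches the $s$th unit of supply with the $s$th unit of demand. Its $s$th unit shape row therefore opens the bixels $j$ with

$$R_j<s\le L_j\qquad(s=1,\dots,z^*). \tag{5}$$

The last of these rows may be zero. Observe that each bixel is open for an interval of at most $H$ indices $s$.

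Partition $\{1,\dots,z^*\}$ into intervals, called *groups*, with at least $H$ and fewer than $2H$ elements. Cut the groups further after every index that equals some $L_j$ or $R_j$ with $1\le j\le n$, and call the pieces *classes*. The shape row (5) is constant on a class. Each $j$ creates at most one new cut, so a group has at most $\min\{2H,n+1\}\le2N$ classes. Make them, in order, the leaves of a binary tree of height at most $h=\lceil\log_2 2N\rceil$, with their sizes as weights.

Distribute the $K=z^*$ steps among the groups by Lemma 1, with $\gamma=1$ and with the group sizes as the $x_a$. Then send each step down the tree of its group. Of the first $y$ steps that reach a node $v$, exactly $\lfloor y\,w(v')/w(v)+1/2\rfloor$ go to its left child $v'$. When a step reaches a class, it exposes the shape row of that class. Each class receives as many steps as it has elements, so we obtain a schedule for $b$.

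Let $U$ be an initial or final segment of the classes of a group. By Lemma 1 and by Lemma 2 with $\varepsilon=1/2$, the number of steps among the first $t$ that reach $U$ is within $h/2+1$ of $t\,w(U)/z^*$. For a fixed $j$, the index set in (5) meets at most two groups. It is either the difference of two initial segments of one group, or the union of a final and an initial segment of adjacent groups. The deviation is thus at most $h+2$, and we have proved our first theorem.

**Theorem 1.** *Every intensity matrix has a schedule of length $z^*$ and deviation at most $\log_2N+4$. It is obtained by reordering the unit shape rows of the sweep, separately in each row.*

## 3. SCHEDULES WITH BOUNDED DEVIATION

By Property 1, each simple job covering a bixel contributes little more than $1/2$ to the deviation when $\gamma$ is small. We therefore look for a decomposition in which at most $d$ simple jobs cover any bixel. In the network of [1], this is a cheap flow that uses at most $d$ arcs of each cut between consecutive nodes.

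Fix an integer $d\ge1$ and $0<\gamma\le1$. Put

$$B=\lceil N^{1/d}\rceil,\qquad u=\lceil H/N\rceil,\qquad w_0=1,\qquad w_k=uB^k\quad(1\le k\le d).$$

Note that $w_d\ge H$. A *$k$-block* is a maximal set of columns on which $\lfloor(L_j+R_j)/w_k\rfloor$ is constant. Because $L_j+R_j=\sum_{l\le j}|b_l-b_{l-1}|$, the next property follows from (4).

**Property 2.** *The $k$-blocks are intervals, and there are at most $2z^*/w_k+1$ of them. The entries of $b$ in one $k$-block differ by less than $w_k$. For $k<d$, every $k$-block lies in a $(k+1)$-block.*

The algorithm in Figure 1 removes from $b$ one layer of simple jobs for each $k$.

```
algorithm layered-schedule;
begin
    c := b;
    for k := d − 1 downto 0 do
        for each k-block I do
        begin
            x := min{c_j : j ∈ I};
            create a simple job that opens I for x steps;
            for all j ∈ I do c_j := c_j − x;
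        end;
    merge the jobs into K := ⌈3dBz*/γ⌉ steps by Property 1;
end;
```

FIG. 1. The algorithm for scheduling one row in $d$ layers.

For example, if the matrix is the wedge with $N=9$ and if $d=2$, then the layers are

$$(1,2,\dots,9)=(1,1,3,3,3,6,6,6,9)+(0,1,0,1,2,0,1,2,0).$$

After layer $k$ has been removed, $c_j$ equals $b_j$ minus the minimum of $b$ on the $k$-block containing $j$. Hence $0\le c_j<w_k$ at that point, and $c=0$ at the end. It also follows that each job of layer $k$ has length at most $\min\{H,w_{k+1}\}$.

If $k\ge1$ or $u=1$, then $w_{k+1}=Bw_k$. By Property 2, the jobs of layer $k$ then have total length at most

$$(2z^*/w_k)\,w_{k+1}+H\le3Bz^*.$$

If $k=0$ and $u>1$, then $N=n<H$, and the total length is at most $nuB\le2HB\le 2Bz^*$. All jobs together thus have length at most $3dBz^*$, and each bixel belongs to at most $d$ of them. Property 1 now gives the following result.

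**Theorem 2.** *For every integer $d\ge1$ and every $0<\gamma\le1$, every intensity matrix has a schedule of length $\big\lceil 3d\lceil N^{1/d}\rceil z^*/\gamma\big\rceil$ and deviation at most $d(1+\gamma)/2$.*

## 4. SCHEDULES FOR A SMALL INCREASE IN BEAM-ON TIME

Theorem 2 pays separately for each layer, so its schedules have length $\Omega(z^*\log N)$ for every choice of $d$. For smaller budgets, each step has to serve all layers at once. We first achieve this for a wedge that stands on a high base.

Fix an integer $B\ge2$. A *packet* is the alternating sequence of signs $+1,-1,+1,\dots,+1$ of length $2B-1$. The next lemma distributes packets in such a way that the recipients again receive packets.

**Lemma 3.** *The signs of $B$ consecutive packets can be handed out, one at a time, to children $1,\dots,B$ so that*

1. *the sequence received by each child is a packet; and*
2. *at every moment and for every $a$, the sum received by the first $a$ children is within $3$ of $ya/B$, where $y$ is the sum of all signs handed out so far.*

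**Proof.** Let $F(i,a)=\lfloor ia/B\rfloor$, and define the symmetric $B\times B$ matrix

$$Q_{ia}=F(i,a)-F(i-1,a)-F(i,a-1)+F(i-1,a-1).$$

The sum of the first $a$ entries of row $i$ is $F(i,a)-F(i-1,a)$. It is always 0 or 1, and it is 1 for $a=B$. Thus $Q$ is an alternating sign matrix: the nonzero entries of row $i$, and likewise those of column $i$, read $+1,-1,\dots,+1$. Denote their number by $2r_i-1$, so that $r_i\le B$.

In round $i=1,\dots,B$, go through row $i$ from left to right and hand each nonzero $Q_{ia}$ to child $a$. Consider two quantities during this round: the sum handed out so far in the round, and the total sum received so far by child $i$. Both lie in $\{0,1\}$, and we claim that they agree at some moment. If $Q_{ii}=0$, this holds because the first takes both values while the second is constant. If $Q_{ii}\ne0$, they agree just before $Q_{ii}$ is handed out.

At such a moment, insert $B-r_i$ pairs of signs, all handed to child $i$. Use pairs $(+1,-1)$ if the common value is 0, and pairs $(-1,+1)$ if it is 1. Both sequences remain alternating. Now every round is a packet, and every child receives a packet.

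During round $i$, we have $y\in\{i-1,i\}$. Apart from a possibly unfinished inserted pair, the first $a$ children have received the sum $F(i-1,a)$ or $F(i-1,a)+1$. Both numbers are within 2 of $ya/B$, and the unfinished pair contributes at most 1. ∎

**Lemma 4.** *Let $V=B^k$ with $k\ge0$. The row with entries $(B-1)V+x$ at the positions $x=0,1,\dots,V$ has a schedule of length $(2B-1)V$ and deviation at most $3k+1/2$.*

**Proof.** Take the complete $B$-ary tree of height $k$ with leaves $1,\dots,V$, and feed $V$ packets into its root, one sign per step. Each internal node immediately passes on the signs that it receives, applying the rule of Lemma 3 periodically. A node at depth $l$ then receives exactly $B^{k-l}$ packets. Statement 2 of Lemma 3 holds throughout, because the differences in it return to 0 after each period.

When $+1$ reaches leaf $v$, open the positions $v,\dots,V$. When $-1$ reaches leaf $v$, open the positions $0,\dots,v-1$. Suppose that the first $t$ signs have sum $y$, so that $(t-y)/2$ of them are negative. The dose of position $x$ is then $(t-y)/2$ plus the sum received by the first $x$ leaves. At the end, this equals $(B-1)V+x$. By Lemma 2, it is always within $3k$ of

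$$(t-y)/2+yx/V.$$

The proportional dose is given by the same expression with $y$ replaced by $\nu=t/(2B-1)$. During the $i$th packet, both $y$ and $\nu$ lie in $[i-1,i]$. The two expressions therefore differ by $|y-\nu|\,|x/V-1/2|\le1/2$. ∎

Under a monotone map, the preimage of an interval is an interval or is empty. Moreover, running a schedule several times in succession does not change its deviation. Lemma 4 therefore has the following consequence.

**Property 3.** *Let $V=B^k$, let $f$ be a monotone map from an interval $I$ of columns to $\{0,\dots,V\}$, and let $u\ge1$ be an integer. The row that equals $u((B-1)V+f(j))$ on $I$ and $0$ elsewhere has a schedule of length $u(2B-1)V$ and deviation at most $3k+1/2$.*

We return to a general row $b$. Let $d\ge0$ be an integer with $B^d\ge N$. Partition the columns from left to right into intervals. An interval $I=\{p,\dots,p'\}$ that starts at column $p$ is extended as far as possible subject to

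$$\tau:=\sum_{p<j\le p'}|b_j-b_{j-1}|\le\frac{b_p}{2B^2}. \tag{6}$$

Then $b_p\le2B^2\sum_{p<j\le p'+1}|b_j-b_{j-1}|$. This follows from maximality if $p'<n$, and from $b_{n+1}=0$ if $p'=n$. Summing over the intervals and using (4), we get

$$\sum_I b_p\le4B^2z^*. \tag{7}$$

We next deliver the part of $b$ on $I$ by jobs of total length at most $3b_p$. If $\tau=0$, one simple job suffices. Otherwise, write $b_j=c+f_j+g_j$ on $I$, where

$$c=L_p-R_{p'},\qquad f_j=L_j-L_p,\qquad g_j=R_{p'}-R_j.$$

The sequences $f$ and $g$ are monotone with values in $[0,\tau]$, and $b_p-\tau\le c\le b_p$.

If $\tau\le B^d$, let $u=1$ and let $V$ be the least power of $B$ with $V\ge\tau$. If $\tau>B^d$, let $V=B^d$ and $u=\lceil\tau/V\rceil$. In the second case $H\ge\tau>N$, and hence $n=N\le V$. In both cases,

$$V\le B^d,\qquad \tau\le uV\le B\tau,\qquad (u-1)n\le\tau. \tag{8}$$

We use the following jobs:

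1. the two jobs given by Property 3 for the maps $\lfloor f_j/u\rfloor$ and $\lfloor g_j/u\rfloor$;
2. a simple job on $I$ of length $c-2u(B-1)V$, which is at least $(2B-1)\tau$ by (6) and (8); and
3. for each $j\in I$, a simple job on $\{j\}$ of length $(f_j\bmod u)+(g_j\bmod u)$.

These jobs deliver exactly $b_j$ to each $j\in I$. By (6) and (8), their total length is at most

$$c+2uBV+2\tau\le b_p+2B^2\tau+2\tau\le3b_p.$$

By (7), the jobs of the whole row have length at most $12B^2z^*$. Each bixel belongs to at most two simple jobs and at most two other jobs, whose deviations are at most $3d+1/2$. We apply Property 1 with $\gamma=1$ and obtain the next theorem.

**Theorem 3.** *Let $B\ge2$ and $d\ge0$ be integers with $B^d\ge N$. Then $\mathbf M$ has a schedule of length $12B^2z^*$ and deviation at most $6d+5$.*

## 5. THE LOWER BOUND

In this section, the matrix is the wedge $(1,2,\dots,N)$, for which $z^*=N$. We follow the method of Liardet and of Tijdeman and Wagner [15], as presented by Larcher [9], and study how the largest error in a time window grows with the window. Their argument compares two subwindows. We compare many, and we use the fact that doses are integers to show that the largest errors of the subwindows are nearly equidistributed modulo 1. The maximum of such numbers exceeds their average by almost $1/2$, which is what one layer costs in Theorem 2.

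Let $\{x\}$ denote the fractional part of $x$, let $\psi(x)=\{x\}-1/2$, and let

$$\beta(x)=\int_0^1\psi(y)\psi(y+x)\,dy=\frac{\{x\}^2-\{x\}}2+\frac1{12}.$$

**Property 4.** *The function $\beta$ is even, has period $1$ and mean $0$, and satisfies $|\beta(x)|\le1/12$ and $|\beta(x)-\beta(y)|\le|x-y|/2$. In particular, its integral over any interval has absolute value at most $1/12$.*

**Lemma 5.** *For real numbers $a_0,\dots,a_{q-1}$, let $\Phi=q^{-2}\sum_{i,i'}\beta(a_i-a_{i'})$. Then $\Phi\ge0$ and*

$$\max_i a_i\ge\frac1q\sum_i a_i+\frac12-(3\Phi)^{1/3}.$$

**Proof.** The periodic function $g(x)=q^{-1}\sum_i\psi(x-a_i)$ satisfies $\int_0^1g^2=\Phi$. Let $a=\max_i a_i$. Because $a-a_i\ge\{a-a_i\}$, we have $a-q^{-1}\sum_i a_i\ge1/2+g(a)$. If $g(a)\ge0$, we are done. Otherwise, $g(a)=-\eta$ with $0<\eta\le1/2$. Since $g(a+x)\le-\eta+x$ for $x\ge0$, it follows that $\Phi\ge\int_0^\eta(\eta-x)^2dx=\eta^3/3$. ∎

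The *variation* of a sequence $w(1),\dots,w(N)$ is $\sum_{j<N}|w(j+1)-w(j)|$.

**Lemma 6.** *If $\theta>0$ and the real sequence $w$ has variation $W$, then*

$$\Big|\frac1N\sum_{j=1}^N\beta(\theta j+w(j))\Big|\le\frac{1+W}{12N\theta}+\frac\theta4.$$

**Proof.** Put $w(N+1)=w(N)$ and $x_j=\theta j+w(j)$. Splitting the integral at $x_j+\theta$ and using Property 4, we obtain

$$\Big|\int_{x_j}^{x_{j+1}}\beta-\theta\beta(x_j)\Big|\le\frac{\theta^2}4+\frac{|w(j+1)-w(j)|}{12}.$$

The integrals for $j=1,\dots,N$ add up to a single integral, whose absolute value is at most $1/12$. Summing and dividing by $N\theta$ gives the result. ∎

Consider a schedule for the wedge of length $K\le CN$, where $C\ge1$. Let $G(t,j)$ be the dose of bixel $j$ after $t$ steps. In place of (3b), we assume only that there are real numbers $\lambda_0,\dots,\lambda_K$ with

$$|G(t,j)-\lambda_tj|\le E\quad\text{for all $t$ and $j$}. \tag{9}$$

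We may take $\lambda_0=0$ and $\lambda_K=1$. Let $q$ and $r$ be positive integers, put $A=2E+1$ and $\Lambda=\lceil22Cq^2\rceil$, and suppose that

$$9Aq^3\Lambda^{r-1}\le N. \tag{10}$$

We will show that $E\ge r(1/2-q^{-1/3})$.

We first select evenly spaced moments of the delivery. By (9) with $j=N$, the number $\lambda_tN$ changes by at most $A$ in one step. For each integer $s$ with $0\le s\le N/(2A)$, let $t_s$ be the least $t$ with $\lambda_tN\ge2As$, and let $\mu_s=\lambda_{t_s}N$. The times $t_s$ are nondecreasing, and $2As\le\mu_s\le2As+A$. Consequently,

$$A(s'-s)\le\mu_{s'}-\mu_s\le3A(s'-s)\quad\text{for } s\le s'. \tag{11}$$

The error at time $t_s$ is $\varphi_s(j)=G(t_s,j)-\mu_sj/N$, and $|\varphi_s(j)|\le E$.

We next define the windows. For $1\le k\le r$, let $\Delta_k=q\Lambda^{k-1}$ and

$$O_0=\{0\},\qquad O_k=\bigcup_{i=0}^{q-1}(i\Delta_k+O_{k-1}).$$

Let $\ell_k=\max O_k$. Because $\Lambda\ge q$, induction gives

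$$\ell_k\le q\Delta_k\quad\text{and}\quad\ell_{k-1}\le q\Delta_k/\Lambda\qquad(1\le k\le r). \tag{12}$$

The largest error of bixel $j$ in the window $s+O_k$ is

$$U_k(s,j)=\max_{o\in O_k}\varphi_{s+o}(j).$$

Let $T=\lceil N/(4A)\rceil$. Choose $j\in\{1,\dots,N\}$, $\sigma_r\in\{0,\dots,T-1\}$, and $i_1,\dots,i_r\in\{0,\dots,q-1\}$ independently and uniformly at random, and put $\sigma_{k-1}=\sigma_k+i_k\Delta_k$. By (10) and (12), every index $s$ used below is at most $T-1+\ell_r\le N/(4A)+N/(9A)$, so that $t_s$ is defined.

**Lemma 7.** *Under assumptions* (9) *and* (10)*, for $k=1,\dots,r$,*

$$\mathbb E\,U_k(\sigma_k,j)\ge\mathbb E\,U_{k-1}(\sigma_{k-1},j)+\tfrac12-q^{-1/3}.$$

**Proof.** For $0\le i<q$, let $s_i=\sigma_k+i\Delta_k$ and $a_i(j)=U_{k-1}(s_i,j)$. The maximum of the $a_i(j)$ is $U_k(\sigma_k,j)$, and their average has expectation $\mathbb E\,U_{k-1}(\sigma_{k-1},j)$. Let $\Phi$ be formed from these numbers as in Lemma 5. By that lemma and the concavity of the cube root, it suffices to prove that $\mathbb E\,\Phi\le1/(3q)$.

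Write $\ell=\ell_{k-1}$ and

$$w_i(j)=a_i(j)-\varphi_{s_i}(j)=\max_{o\in O_{k-1}}\big(\varphi_{s_i+o}(j)-\varphi_{s_i}(j)\big).$$

When $j$ increases by 1, each expression under the maximum changes by at most $3A\ell/N$ plus the number of steps in $(t_{s_i},t_{s_i+\ell}]$ that open exactly one of the bixels $j$ and $j+1$. Here we have used (11). The maximum obeys the same bound. Each step opens an interval, so it is counted for at most two values of $j$. The variation of $w_i$ is therefore at most

$$2(t_{s_i+\ell}-t_{s_i})+3A\ell.$$

For fixed $i_{k+1},\dots,i_r$, the index $s_i$ is uniformly distributed on $T$ consecutive integers. Each step lies in at most $\ell$ of the intervals $(t_s,t_{s+\ell}]$. Hence $\mathbb E(t_{s_i+\ell}-t_{s_i})\le K\ell/T\le4AC\ell$, and the expected variation of $w_i$ is at most $11AC\ell$.

Now let $i<i'$ and $\theta=(\mu_{s_{i'}}-\mu_{s_i})/N$. Because $G$ takes integer values,

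$$a_i(j)-a_{i'}(j)\equiv\theta j+w_i(j)-w_{i'}(j)\pmod1. \tag{13}$$

By (11), $A\Delta_k\le N\theta\le3Aq\Delta_k$. We apply Lemma 6 for each fixed value of $\sigma_k$ and then take expectations. This gives

$$\mathbb E\,\beta\big(a_i(j)-a_{i'}(j)\big)\le\frac1{12A\Delta_k}+\frac{22C\ell}{12\Delta_k}+\frac{3Aq\Delta_k}{4N}.$$

Each term on the right is at most $1/(12q)$. For the first, use $\Delta_k\ge q$. For the second, use (12) and the definition of $\Lambda$. For the third, use (10). The pairs with $i\ne i'$ thus contribute at most $1/(4q)$ to $\mathbb E\,\Phi$, and the pairs with $i=i'$ contribute $1/(12q)$. Hence $\mathbb E\,\Phi\le1/(3q)$. ∎

Summing Lemma 7 over $k$ yields

$$E\ge\mathbb E\,\varphi_{\sigma_0}(j)+r\big(\tfrac12-q^{-1/3}\big).$$

The same argument applies with $-\varphi$ in place of $\varphi$. The only change is that $\theta j$ becomes $-\theta j$ in (13), which does not matter because $\beta$ is even. When the two resulting inequalities are added, the expectations cancel. We have established the following theorem.

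**Theorem 4.** *Let $C\ge1$, and suppose that a schedule of length at most $CN$ for the row $(1,2,\dots,N)$ satisfies* (9) *for some real numbers $\lambda_t$. If $q$ and $r$ are positive integers with*

$$9(2E+1)\,q^3\,\lceil22Cq^2\rceil^{\,r-1}\le N,$$

*then $E\ge r(1/2-q^{-1/3})$.*

## 6. THE TRADE-OFF BETWEEN DEVIATION AND BEAM-ON TIME

We now compare the bounds. Consider all intensity matrices with $\min\{n,H\}\le N$ and any number of rows. Let $P(N,E)$ be the supremum, over these matrices, of the optimum of (3) divided by $z^*$. Let $e(N,C)$ be the supremum of the least deviation of a schedule of length at most $Cz^*$.

**Theorem 5.** *Fix $E>1/2$ such that $2E$ is not an integer. Then*

$$P(N,E)=\Theta\big(N^{1/\lfloor2E\rfloor}\big),$$

*with constants depending only on $E$. The lower bound holds for every fixed $E\ge1/2$.*

**Proof.** Let $d=\lfloor2E\rfloor$. The upper bound is Theorem 2 with $\gamma=(2E-d)/d$.

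For the lower bound, let $r=d+1$. Since $r/2>E$, we can choose $q$, depending only on $E$, with $r(1/2-q^{-1/3})>E$. If a schedule of length $CN$ for the wedge satisfies (9), then the inequality assumed in Theorem 4 must fail. Thus $N<9(2E+1)q^3(23Cq^2)^d$, and $C=\Omega(N^{1/d})$. ∎

**Theorem 6.** *For all $N\ge1$ and $C\ge1$, with absolute constants,*

$$e(N,C)=\Theta\Big(1+\frac{\log N}{\log2C}\Big).$$

*If $N\to\infty$, $\log C/\log N\to0$, and $\log C/\log\log N\to\infty$, then*

$$e(N,C)=\Big(\frac12+o(1)\Big)\frac{\log N}{\log C}.$$

**Proof.** For $C<48$, the upper bound in the first statement follows from Theorem 1. For $C\ge48$, it follows from Theorem 3 with $B=\lfloor\sqrt{C/12}\rfloor$ and $d=\lceil\log_BN\rceil$.

Let $E$ be the least deviation of a schedule of length at most $CN$ for the wedge. Theorem 4 with $q=64$ and $r=\lfloor4E\rfloor+1$ shows that

$$N<9(2E+1)\,64^3\,\lceil22\cdot64^2C\rceil^{4E}.$$

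Hence $\log N=O((1+E)\log2C)$. In addition, $e(N,C)\ge1/2$, because every schedule for the row $(1,0,1)$ passes through the dose $(1,0,0)$ or $(0,0,1)$. These two facts give the lower bound.

For the second statement, let $\rho=\log N/\log C$. Then $\rho\to\infty$ and $\log N=C^{o(1)}$. Fix $\gamma\in(0,1]$ and apply Theorem 2 with $d=\lceil(1+\gamma)\rho\rceil$. The length is $O(C^{1/(1+\gamma)}\log N)\,z^*$, which is eventually at most $Cz^*$. The deviation is at most $((1+\gamma)^2/2+o(1))\rho$.

Conversely, fix $q$. Since $E\le\log_2N+4$ by Theorem 1, the hypothesis of Theorem 4 holds for some $r=(1-o(1))\rho$. Hence $E\ge(1/2-q^{-1/3}-o(1))\rho$. Letting $\gamma\to0$ and $q\to\infty$ finishes the proof. ∎

Exchanging the roles of time and position turns these results into statements about point sets. Let $X_0=\emptyset,X_1,\dots,X_N$ be multisets in $[0,1)$ with $|X_j|=j$. The *discrepancy* of this family is

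$$\max_j\ \sup_{0\le y\le1}\big|\,|X_j\cap[0,y)|-jy\,\big|.$$

Its *cost* is $\sum_j|X_j\setminus X_{j-1}|$, the total number of points inserted or moved. Schmidt's theorem concerns families of cost exactly $N$.

**Theorem 7.** *For every fixed $E\ge1/2$, the least cost of a family with discrepancy at most $E$ is $\Theta(N^{1+1/\lfloor2E\rfloor})$.*

**Proof.** Let $d=\lfloor2E\rfloor$, and consider a family with discrepancy at most $E$ and cost $K$. Treat a move as a deletion followed by an insertion. Each of the $K$ inserted points is then present for an interval of indices $j$. Sort these points as $y_1\le\dots\le y_K$, and let step $t$ open the interval belonging to $y_t$. Because $|X_j|=j$, this is a schedule for the wedge. Its dose $G(t,j)$ lies between $|X_j\cap[0,y_t)|$ and $|X_j\cap[0,y_t]|$, both of which are within $E$ of $jy_t$. Thus (9) holds with $\lambda_t=y_t$, and the proof of Theorem 5 gives $K=\Omega(N^{1+1/d})$.

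For the upper bound, we use periodic rebuilding in the manner of Bentley and Saxe [4]. The grid $\{(2i-1)/(2x):1\le i\le x\}$ has $xy$ points in $[0,y)$, up to an error of at most $1/2$. Let $B=\lceil(N+1)^{1/d}\rceil$, write $j=\sum_{k<d}j_kB^k$ in base $B$, and let $X_j$ be the multiset union of the grids of sizes $j_kB^k$. The discrepancy is at most $d/2\le E$. Digit $k$ changes at most $N/B^k$ times, and each change inserts fewer than $B^{k+1}$ points. The cost is therefore at most $dBN$. ∎

## 7. CONCLUSIONS

We have shown that, for an unconstrained collimator without setup times, a logarithmic deviation from proportional delivery costs no beam-on time, whereas a bounded deviation costs a power of $N$ in the worst case. This power is due to the indivisible time unit. If the unit is divided into $p$ parts, then Theorem 1 applied to $p\mathbf M$ gives deviation at most $(\log_2n+4)/p$, measured in the original units, with $pz^*$ short steps. A logarithmic factor in the number of steps then suffices for bounded deviation, and the beam-on time does not increase.

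Several questions remain open. At a threshold $E=d/2$ with $d\ge2$, our results place $P(N,E)$ only between $\Omega(N^{1/d})$ and $O(N^{1/(d-1)})$, although Theorem 7 settles these tolerances for point sets. We also do not know whether the constant $1/2$ in Theorem 6 remains correct when $C$ tends to infinity arbitrarily slowly. Finally, our schedules may change shape at every step, and they treat the rows independently. It would be interesting to determine the corresponding trade-off in the presence of setup times or interleaf motion constraints.
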